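# DATA-INDEPENDENT PATH FOLLOWING AND EXACT FEASIBILITY FOR HOMOGENEOUS CONES OF RANK THREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove two results on conic programming over homogeneous cones of rank three and arbitrary dimension $n$. First, we give an interior-point method that, from a well-centered starting point, reduces the duality gap by a factor $\varepsilon$ in $n^{O(1)}\log\log(1/\varepsilon)$ iterations. Each iteration solves $O(\log\log(1/\varepsilon))$ linear systems in exact arithmetic. The bound is independent of the cone and of the data, and requires neither strict complementarity nor nondegeneracy. Second, we determine the complexity of exact feasibility when the constraints and a matrix realization of the cone are rational. At rank three this problem is polynomial-time Turing equivalent to PosSLP, the problem of deciding whether an arithmetic circuit computes a positive integer. At rank two or less it is in P. The hardness holds at every rank from three on; the matching upper bound is proved only for rank three.

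*Key words and phrases.* homogeneous cone programming, central path, Cholesky factor, exact feasibility, PosSLP.

## 1. Introduction

The starting point of this paper is the work of Chua [6] on central paths defined through Cholesky factors. Assuming strict complementarity, he proved that these paths are analytic at the optimum, transferred the result to homogeneous cone programming, and derived error bounds of the kind used to prove superlinear convergence.

Results of this type are local, and the point at which fast convergence begins depends on the data. A global version would have a much stronger consequence. For non-polyhedral cones, the general bounds that separate a nonzero optimal value from zero are doubly exponentially small. A method needing $\log(1/\varepsilon)$ iterations takes exponential time to reach that accuracy. A method whose cost is polynomial in the dimension and in $\log\log(1/\varepsilon)$ reaches it in polynomially many arithmetic operations, and so can decide feasibility exactly.

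The closest earlier results fall into three groups.

1. For linear programming, the iteration bound of Vavasis and Ye [19] depends only on the constraint matrix. Bounds independent of all data exist [2], but for the usual path-following methods they must be exponential [1].
2. For other cones, superlinear convergence is known under regularity assumptions [12, 15]. The recent paper [13] treats semidefinite programming without strict complementarity. These rates are asymptotic.
3. Exact semidefinite feasibility is PosSLP-hard [18]. It is solvable in polynomial time when the matrix order or the number of variables is fixed [17]. Efficient algorithms are also known for a fixed number of homogeneous quadratic equations [4], and Ye [20] obtained a $\log\log(1/\varepsilon)$ bound for quadratic optimization over a ball.

The rank of a homogeneous cone equals its optimal barrier parameter [9], and it does not bound the dimension. The irreducible cones of rank two are the second-order cones. Rank three is the first case that goes beyond quadratic constraints. An example, for vectors $u,w$ and a matrix $V$ of any compatible sizes, is the closure of the set defined by
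$$x_1>0,\qquad x_1x_2>|u|^2,\qquad (x_1x_2-|u|^2)(x_1x_3-\|V\|_F^2)>|x_1w-Vu|^2 .$$
None of the exact algorithms above covers these cones.

In Section 2 we show that, for a homogeneous cone of rank three and dimension $n$, the central path can be followed from a well-centered point in $n^{O(1)}\log\log(1/\varepsilon)$ iterations, whatever the data (Theorem 6). The predictor takes the ratio of the Cholesky factors of two consecutive centers and squares it repeatedly. The analysis rests on two facts. The path stays within a bounded distance of six cosets of the diagonal group. Near each coset it is almost self-similar, except around polynomially many parameter values.

In Section 3 we deduce that exact feasibility at rank three, with rational input, belongs to $\mathrm P^{\mathrm{PosSLP}}$. We also prove that it is PosSLP-hard, although the barrier parameter is only three (Corollary 11). In the construction of [18], the number of conic constraints grows with the circuit.

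Several ingredients are borrowed. Triangular scalings for homogeneous cones appear in [7], and multiplicative updates for symmetric cones in [16]. Retaining only the dominant terms of a determinant is the basic device of tropical geometry, which was applied to central paths in [1]. Newton's method is combined with a separation bound to obtain membership in $\mathrm P^{\mathrm{PosSLP}}$ in [3, 8].

**Notations and conventions.** Cones are closed. The Euclidean norm of a vector is $|\cdot|$. The spectral and Frobenius norms of a matrix are $\|\cdot\|_2$ and $\|\cdot\|_F$. The adjoint of a linear map $\mathcal A$ is $\mathcal A^H$. For a block matrix $M$ we put
$$\|M\|^2=\sum_{i,j}\|M_{ij}\|_2^2 .$$
This norm is submultiplicative and dominates $\|\cdot\|_2$. In Section 2, "row" and "column" mean block row and block column, and a diagonal block $xI$ is identified with the number $x$.

The letters $c,C$ denote positive absolute constants that may change between occurrences. The constants in $O(\cdot)$ and in the word *bounded* are also absolute. They never depend on the dimension, the cone or the data.

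## 2. Following the Central Path

### 2.1. Homogeneous Cones and Their Central Paths

A *realization of rank $r$* consists of integers $n_1,\dots,n_r\ge1$ and subspaces $\mathbb V_{ji}\subseteq\mathbb R^{n_j\times n_i}$ for $i<j$, such that
$$\mathbb V_{kj}\mathbb V_{ji}\subseteq\mathbb V_{ki},\qquad \mathbb V_{ki}\mathbb V_{ji}^{\top}\subseteq\mathbb V_{kj}\quad(i<j<k),\qquad AA^\top\in\mathbb RI\quad(A\in\mathbb V_{ji}).$$
Put $\mathbb V_{ii}=\mathbb RI$. Let $\mathbb T$ be the algebra of block lower triangular matrices with blocks in the spaces $\mathbb V_{ji}$. Let $\mathbb E=\{A+A^\top:A\in\mathbb T\}$, let $n=\dim\mathbb E$, and let $K$ be the cone of positive semidefinite matrices in $\mathbb E$. The elements of $\mathbb T$ with positive diagonal form a group, and we call them *frames*.

We use the following theorem of Ishi [10]. For each frame $g$, the map $[g]:X\mapsto gXg^\top$ preserves $\mathbb E$. Every interior point of $K$ equals $gg^\top$ for a unique frame $g$. Every homogeneous cone of rank $r$ is linearly isomorphic to such a cone $K$. Taking limits shows that $K=\{AA^\top:A\in\mathbb T\}$.

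The norm $\|\cdot\|$ is Euclidean on $\mathbb E$, with inner product
$$\langle X,Y\rangle=\sum_{i,j}\operatorname{tr}(X_{ij}Y_{ij}^\top)/n_{\max(i,j)} .$$
Adjoints, orthogonal complements and the dual cone $K^*$ refer to this inner product. Computing diagonal blocks gives, for $A\in\mathbb T$ and $Y\in\mathbb E$,
$$\langle I,AA^\top\rangle=\|A\|^2,\qquad \langle I,AY+YA^\top\rangle=\langle A+A^\top,Y\rangle. \tag{2.1}$$
In particular, $\|Y\|\le\langle I,Y\rangle$ for $Y\in K$. Hence $I+R$ is interior to both $K$ and $K^*$ whenever $R\in\mathbb E$ and $\|R\|<1$.

Given a subspace $\mathcal L\subseteq\mathbb E$, put $\mathcal P=\mathcal L+\widehat X$ and $\mathcal D=\mathcal L^\perp+\widehat S$. We consider the primal-dual pair
$$\inf\{\langle\widehat S,X\rangle:X\in\mathcal P\cap K\},\qquad \inf\{\langle\widehat X,S\rangle:S\in\mathcal D\cap K^*\}. \tag{2.2}$$
A frame $g$ is *central for* $\mu>0$ if $gg^\top\in\mathcal P$ and $\mu[g^{-1}]^HI\in\mathcal D$.

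These equations describe the central path of the optimal barrier of Güler and Tunçel [9], which is the path considered in [6]. The next observation is not needed later, but it shows that there is no other optimal barrier to choose.

**Proposition 1.** *Every self-concordant barrier $F$ for $K$ with parameter at most $r$ satisfies $\nabla F(gg^\top)=-[g^{-1}]^HI$ for all frames $g$. It is therefore unique up to an additive constant.*

*Proof.* Since $F\circ[g]$ is again such a barrier, it suffices to show that $S=-\nabla F(I)$ equals $I$. Let $\|\cdot\|_I$ be the norm defined by $\nabla^2F(I)$. We use three standard facts [14]: $\|Y\|_I\le1$ implies $I-Y\in K$; $Y\in K$ implies $\|Y\|_I\le\langle S,Y\rangle$; and $\langle S,I\rangle\le r$.

Let $E_i$ have $i$-th diagonal block $I$ and all other blocks zero. The first fact gives $\langle E_i,Y\rangle\le\|Y\|_I$ for all $Y$. Thus
$$r\le\sum_i\|E_i\|_I\le\langle S,I\rangle\le r,$$
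so $\|E_i\|_I=\langle S,E_i\rangle=1$. The inequality $\langle E_i,Y\rangle\le\|Y\|_I$ is tight at $E_i$, whence $\nabla^2F(I)E_i=E_i$.

Let $A\in\mathbb T$ be supported in one block $(j,i)$ with $j>i$, and put $Y(s)=(E_i+sA)(E_i+sA)^\top$. The nonnegative function $\langle S,Y(s)\rangle-\|Y(s)\|_I$ vanishes at $s=0$. Its derivative there is $\langle S,A+A^\top\rangle$, which must be zero. Hence $S=I$. □

### 2.2. The Algorithm

*For the rest of Section 2 we take $r=3$.*

For a frame $g$ and $\mu>0$, put
$$\mathcal P_g=[g]^{-1}\mathcal P,\qquad \mathcal D_{g,\mu}=\mu^{-1}[g]^H\mathcal D .$$
The direction spaces of these affine sets are orthogonal complements. Let $I+R_p$ and $I+R_d$ be their respective points nearest to $I$. Then $R_p\perp R_d$, and $R=R_p-R_d$ satisfies
$$I+R\in\mathcal P_g,\qquad I-R\in\mathcal D_{g,\mu}. \tag{2.3}$$
Define the proximity $\delta(g,\mu)=\|R\|$. It vanishes exactly when $g$ is central for $\mu$. If $\delta(g,\mu)\le1/2$, then
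$$X=[g](I+R_p),\qquad S=\mu[g^{-1}]^H(I+R_d) \tag{2.4}$$
are strictly feasible for (2.2), and $\langle X,S\rangle=\mu(3+\langle I,R_p+R_d\rangle)\le4\mu$.

As in [6], let $\langle\!\langle R\rangle\!\rangle$ be the element $A\in\mathbb T$ with $A+A^\top=R$. The *Newton step at $\mu$* replaces $g$ by $g^+=g(I+\langle\!\langle R\rangle\!\rangle)$.

**Lemma 2.** *There are absolute constants $C_0\ge1$ and $\delta_0\in\mathbb Q\cap(0,1/(2C_0)]$ with the following properties.*

*(a) If $\delta=\delta(g,\mu)\le\delta_0$, then $\delta(g^+,\mu)\le C_0\delta^2$. The Newton iterates converge to a frame $\bar g$ that is central for $\mu$, and $\|g^{-1}\bar g-I\|\le C_0\delta$.*

*(b) If $k$ is a frame and $\sigma=\delta(g,\mu)+\|k-I\|+|\theta-1|\le\delta_0$, then $\delta(gk,\theta\mu)\le C_0\sigma$.*

*Proof.* We have $\mathcal P_{gk}=[k]^{-1}\mathcal P_g$ and $\mathcal D_{gk,\theta\mu}=\theta^{-1}[k]^H\mathcal D_{g,\mu}$. Applying these maps to the two points in (2.3) proves (b).

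For $k=I+\langle\!\langle R\rangle\!\rangle$, the second identity in (2.1) gives $[k]^HI=I+R+O(\delta^2)$. Also $[k]I=I+R+O(\delta^2)$. Therefore $[k]^{-1}(I+R)$ and $[k]^H(I-R)$ both equal $I+O(\delta^2)$, which is the quadratic estimate. For small $\delta_0$ the successive proximities sum to at most $2\delta$. The product of the Newton factors thus converges to a frame $I+O(\delta)$, and the limit is central by continuity. □

**Lemma 3.** *Let $g$ and $g'$ be central for $\mu$ and $\theta\mu$ respectively, and put $k=g^{-1}g'$. Then*
$$\|k\|^2+\theta\|k^{-1}\|^2=3(1+\theta).$$
*In particular, at most one frame is central for each $\mu$.*

*Proof.* Let $(X,S)$ and $(X',S')$ be the corresponding central pairs. By (2.1), $\langle X',S\rangle=\mu\|k\|^2$ and $\langle X,S'\rangle=\theta\mu\|k^{-1}\|^2$. Expanding $\langle X-X',S-S'\rangle=0$ gives the identity. For $\theta=1$ it forces $k=I$, because $k_{ii}^2+k_{ii}^{-2}\ge2$. □

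Fix a rational $\beta\in(0,1)$ such that $1-\beta$ is a sufficiently small absolute constant. In particular we require $2C_0(1-\beta)\le\delta_0$.

*Assume from now on that a frame with proximity at most $\delta_0$ at some $\mu_0>0$ is given.* Put $\mu(t)=\mu_0\beta^t$. By repeated use of Lemma 2, and by Lemma 3, each $t\in\mathbb R$ has a unique frame $g(t)$ central for $\mu(t)$, and $g(t)$ is continuous in $t$.

**Algorithm.** The input is a frame $g$ with $\delta(g,\mu_0)\le\delta_0$ and an integer $T\ge1$. Let $J$ be the least positive integer with $2^{-2^J}\le(1-\beta)2^{-T}$. Set $t=0$, and repeat the following while $t<T$.

1. Apply $J$ Newton steps at $\mu(t)$ to $g$, obtaining $g_0$.
2. Apply $J$ Newton steps at $\mu(t+1)$ to $g_0$, obtaining $g_1$. Put $h=g_0^{-1}g_1$.
3. Among $m=1,2,4,\dots$ with $m\le T-t$, choose the largest for which $\delta(g_0h^m,\mu(t+m))\le\delta_0$. Replace $(g,t)$ by $(g_0h^m,t+m)$.

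Finally, apply $J$ Newton steps at $\mu(T)$, and return the resulting frame together with the pair (2.4).

By Lemma 2, each batch of Newton steps starts with proximity at most $\delta_0$ and ends with proximity at most $(1-\beta)2^{-T}$. Since $g_0h=g_1$, the choice $m=1$ is always admissible. The algorithm is therefore well defined.

### 2.3. Covering the Path by Six Flats

Call a frame $\gamma$ *moderate* if $\gamma$ and $\gamma^{-1}$ are bounded. The *flat* of a frame $U$ is the set of products $Ud$ with $d$ a diagonal frame. A frame is *near* this flat if it equals $Ud\gamma$ with $d$ diagonal and $\gamma$ moderate.

**Lemma 4.** *For every $T>0$ there are at most six flats such that each $g(t)$ with $0\le t\le T$ is near one of them. The implied constant does not depend on $T$.*

*Proof.* For $s\le s'$ put
$$k(s,s')=g(s)^{-1}g(s'),\qquad \tilde k(s,s')=\beta^{(s'-s)/2}\,k(s,s')^{-1}.$$
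Lemma 3 gives
$$\|k(s,s')\|\le\sqrt6,\qquad\|\tilde k(s,s')\|\le\sqrt6. \tag{2.5}$$

*Step 1: an initial interval.* Let $p(t)$ and $q(t)$ be the distances from the origin to $\mathcal P_{g(t)}$ and $\mathcal D_{g(t),\mu(t)}$. Both sets contain $I$. Hence, for $\lambda\ge1$,
$$\delta(\lambda^{1/2}g(t),\lambda\mu(t))=(1-\lambda^{-1})p(t),\qquad \delta(g(t),\lambda\mu(t))=(1-\lambda^{-1})q(t).$$
If $\min\{p(t),q(t)\}\le\delta_0$, Lemma 2(a) therefore shows that every $g(s)$ with $s\le t$ is near the flat of $g(t)$.

Let $t_1$ be the largest such $t$ in $[0,T]$, or $0$ if there is none. One flat covers $[0,t_1]$, so we may assume $t_1<T$. Then $p(t_1),q(t_1)\ge\delta_0$ by continuity. Since
$$[k(t_1,T)]I\in\mathcal P_{g(t_1)},\qquad [\tilde k(t_1,T)]^HI\in\mathcal D_{g(t_1),\mu(t_1)},$$
there is an absolute constant $c_3\in(0,1]$ with
$$\|k(t_1,T)\|\ge c_3,\qquad\|\tilde k(t_1,T)\|\ge c_3 .$$

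*Step 2: persistent diagonal entries.* Let $\nu_b(t)$ be the norm of the first $b$ rows of $k(t,T)$, with $\nu_0=0$. The identity $k(s,T)=k(s,s')k(s',T)$, triangularity and (2.5) give
$$\nu_b(s)\le\sqrt6\,\big(k(s,s')_{bb}+\nu_{b-1}(s')\big)\qquad(s\le s'\le T). \tag{2.6}$$

Put $c_2=c_3/5$, $c_1=c_2/5$, $s_3=t_1$ and $s_0=T$. For $b=2,1$, let $s_b$ be the first time in $[s_{b+1},T]$ at which $\nu_b\ge c_b$. Such a time exists because $\nu_b(T)\ge1$.

Now $\nu_b(s_b)\ge c_b$ for $b=1,2,3$. If $s_b<s_{b-1}$, then $\nu_{b-1}(s_{b-1})\le c_b/5$, and (2.6) yields $k(s_b,s_{b-1})_{bb}\ge c_b/5$. Thus $[t_1,T]$ splits into at most three intervals $[s,s']$, on each of which some diagonal entry of $k(s,s')$ is at least $c$.

The same argument applies to $\tilde k$, using the last $b$ columns and the identity $\tilde k(s,T)=\tilde k(s',T)\tilde k(s,s')$. Diagonal entries are multiplicative and at most $\sqrt6$, so these lower bounds pass to subintervals with a smaller constant. The common refinement of the two partitions has at most five intervals $[s,s']$. For each there are indices $i,j$ with
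$$k(s,s')_{ii}\ge c,\qquad \tilde k(s,s')_{jj}\ge c. \tag{2.7}$$

*Step 3: one flat for each interval.* Fix such an interval, and write $k=k(s,s')$ and $\theta=\beta^{s'-s}$. If $i=j$, then (2.7) gives $\theta\ge c$. By (2.5), every $k(s,t)$ with $t\in[s,s']$ is then moderate, and the flat of $g(s)$ suffices.

Suppose $i\ne j$. Use the pivot $k_{ii}$ to eliminate the other entries of row $i$ and column $i$. These operations are left and right multiplications by frames with unit diagonal, which are moderate by (2.5) and (2.7). Call the result $k'$.

The matrix $\theta^{1/2}(k')^{-1}$ is bounded and has $j$-th diagonal entry at least $c$. Its only possible off-diagonal block lies in row $j$ or column $j$, and we eliminate it in the same way. We obtain
$$k=\gamma d\gamma',\qquad d_{ii}\ge c,\qquad d_{jj}\le C\theta^{1/2},$$
with $d$ diagonal and $\gamma,\gamma'$ moderate.

Put $U=g(s)\gamma$. For $t\in[s,s']$ let $M=U^{-1}g(t)$ and $\theta_1=\beta^{t-s}$. Then $M=\gamma^{-1}k(s,t)$ and $M^{-1}d=k(t,s')(\gamma')^{-1}$. By (2.5), the four matrices
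$$M,\qquad M^{-1}d,\qquad(\theta/\theta_1)^{1/2}d^{-1}M,\qquad\theta_1^{1/2}M^{-1}$$
are bounded. The first two show that row $i$ of $M$ and column $i$ of $M^{-1}$ are $O(1)$. The last two show that row $j$ of $M$ is $O(\theta_1^{1/2})$ and column $j$ of $M^{-1}$ is $O(\theta_1^{-1/2})$.

Write $M=d'W$ with $d'$ diagonal and $W$ of unit diagonal. Since $M_{aa}(M^{-1})_{aa}=1$, rows $i,j$ of $W$ and columns $i,j$ of $W^{-1}$ are bounded. There are three cases.

- If $\{i,j\}=\{2,3\}$, then $W$ is bounded.
- If $\{i,j\}=\{1,2\}$, then $W^{-1}$ is bounded.
- If $\{i,j\}=\{1,3\}$, then $W_{31}$, $W_{32}$ and $W_{21}=-(W^{-1})_{21}$ are bounded.

A frame with unit diagonal is bounded exactly when its inverse is bounded. Hence $W$ is moderate, and $g(t)=Ud'W$ is near the flat of $U$. □

### 2.4. Self-Similarity and the Iteration Bound

Near a fixed flat, the scaled problem depends essentially on four real parameters. We now show that the path is then almost an orbit of a one-parameter group, except near polynomially many times.

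**Lemma 5.** *For each frame $U$ there is a set $\Sigma_U$ of $O(n^{20})$ real numbers with the following property. Suppose that $g(t)$ is near the flat of $U$ and that $Cn^5\le\Delta\le\operatorname{dist}(t,\Sigma_U)$. Then there is a moderate frame $h_0$ such that*
$$\delta\big(g(t)h_0^m,\mu(t+m)\big)\le\exp(-c\Delta/n^3)\qquad\text{for all integers }0\le m\le c\Delta/n^4 .$$

*Proof.* For $z=(z_0,z_1,z_2,z_3)\in\mathbb R^4$, let $d(z)$ be the diagonal frame with entries $\beta^{z_1},\beta^{z_2},\beta^{z_3}$. Define
$$\Lambda(z)=\Big\{(X,S,\tau):\ X\in[Ud(z)]^{-1}(\mathcal L+\tau\widehat X),\ \ S\in\mu(z_0)^{-1}[Ud(z)]^H(\mathcal L^\perp+\tau\widehat S)\Big\}.$$
This is a subspace of $\mathbb E\oplus\mathbb E\oplus\mathbb R$ of dimension $n+1$. It is the image of $\Lambda(0)$ under a map that is diagonal in a fixed orthonormal basis. The diagonal entries have the form $\beta^{\kappa\cdot z}$, with $\kappa\in\mathbb Z^4$ and $|\kappa|_\infty\le2$.

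Consequently, the exterior product of a basis of $\Lambda(z)$ can be written as
$$\Omega(z)=\sum_\kappa\beta^{\kappa\cdot z}\,\Omega_\kappa .$$
Here the $\Omega_\kappa$ are nonzero, mutually orthogonal and independent of $z$, and $|\kappa|_\infty\le2n+2$. The sum has $O(n^4)$ terms. The norm of the term $\kappa$ is $\beta^{\ell_\kappa(z)}$, where
$$\ell_\kappa(z)=\kappa\cdot z+\log_\beta\|\Omega_\kappa\|.$$

Any five affinely independent exponents $\kappa$ determine a unique point $y\in\mathbb R^4$ at which their functions $\ell_\kappa$ agree. Let $\Sigma_U$ consist of the coordinates $y_0$ of these $O(n^{20})$ points.

Write $g(t)=Ud(z)\gamma$ with $z_0=t$ and $\gamma$ moderate. Put $\rho=c\Delta/n^3$, and call $\kappa$ *dominant* if $\ell_\kappa(z)\le\min_{\kappa'}\ell_{\kappa'}(z)+\rho$.

Suppose that five dominant exponents were affinely independent. For their point $y$, the vector $y-z$ solves a nonsingular $4\times4$ system with integer coefficients of size $O(n)$ and right-hand sides of size at most $\rho$. Cramer's rule gives $|y_0-t|=O(n^3\rho)$. For small $c$ this is less than $\Delta$, a contradiction.

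The dominant exponents therefore lie in an affine hyperplane. Choose a normal $w$ to this hyperplane with $|w|_\infty=1$ and $w_0\ge0$.

Let $\Omega'$ be the sum of the dominant terms of $\Omega(z)$. When $z$ is replaced by $z+sw$, all these terms are multiplied by one common factor. For $0\le s\le\bar s:=c\rho/n$, each difference $\ell_\kappa-\ell_{\kappa'}$ changes by at most $\rho/2$. Thus $\Omega(z+sw)$ is a positive multiple of $\Omega'+\Omega''(s)$, where
$$\Omega''(s)\perp\Omega',\qquad \|\Omega''(s)\|\le\eta\|\Omega'\|,\qquad\eta=Cn^2\beta^{\rho/2}.$$

The bounded vector $v=([\gamma]I,[\gamma^{-1}]^HI,1)$ belongs to $\Lambda(z)$, because $g(t)$ is central. Hence $v\wedge(\Omega'+\Omega''(0))=0$, and
$$\operatorname{dist}(v,\Lambda(z+sw))=\frac{\|v\wedge\Omega(z+sw)\|}{\|\Omega(z+sw)\|}\le2\eta\|v\| .$$
Since $\Delta\ge Cn^5$, the number $\eta$ is small. Divide the nearest point of $\Lambda(z+sw)$ by its last coordinate, and apply $[\gamma]^{-1}$ and $[\gamma]^H$ to its first two components. This gives
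$$\delta\big(g(t)\gamma^{-1}d(sw)\gamma,\ \mu(t+sw_0)\big)=O(\eta)\le\exp(-c\Delta/n^3)\qquad(0\le s\le\bar s). \tag{2.8}$$

It remains to show that $w_0=1$. By (2.8) and Lemma 2(a), the diagonal entries of $k(t,t+\bar sw_0)$ are $\beta^{\bar sw_i}(1+O(\eta))$. Both inequalities in (2.5) apply, so
$$-C/\bar s\le w_i\le w_0/2+C/\bar s\qquad(i=1,2,3).$$
Taking the constant in $\Delta\ge Cn^5$ large makes $\bar s$ large. Then $|w_i|<1$ for $i=1,2,3$, and so $w_0=1$. The lemma follows from (2.8) with $h_0=\gamma^{-1}d(w)\gamma$. □

We can now prove the main theorem of this section. The algorithm does not need to know the flats or the sets $\Sigma_U$.

**Theorem 6.** *Let $K$ be a homogeneous cone of rank three and dimension $n$, and let a frame $g$ with $\delta(g,\mu_0)\le\delta_0$ be given for (2.2). The algorithm returns a strictly feasible pair with $\langle X,S\rangle\le4\mu_0\beta^T$ after at most*
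$$\min\{T,\ Cn^{25}\log(T+1)\}$$
*iterations. Each iteration needs $O(\log(T+1))$ linear systems and matrix operations, and uses only rational operations and comparisons.*

*Proof.* The gap bound follows from (2.4). The cost of an iteration follows from $J=O(\log(T+1))$ and repeated squaring. Since every step has $m\ge1$, there are at most $T$ iterations.

Let $\Sigma$ consist of $T$ and the sets $\Sigma_U$ for the flats of Lemma 4. Consider an iteration starting at a time $t$ with $\Delta=\operatorname{dist}(t,\Sigma)\ge Cn^5$. Take $h_0$ from Lemma 5, and put $\eta=\exp(-c\Delta/n^3)$. As $\Delta\le T$, we may assume $\eta\ge2^{-T}$. Lemmas 2(a) and 5 give
$$g_0=g(t)(I+O(\eta)),\qquad g_1=g(t+1)(I+O(\eta))=g(t)h_0(I+O(\eta)).$$
Hence $h=h_0+O(\eta)$. Since $h_0$ is moderate, telescoping $h^m-h_0^m$ yields
$$g_0h^m=g(t)h_0^m\big(I+O(C^m\eta)\big).$$
For $m\le c\Delta/n^4$ with $c$ small, we have $C^m\eta\le\eta^{1/2}$. Lemmas 2(b) and 5 then show that every power of two in this range is admissible. The iteration therefore advances $t$ by at least $c\Delta/n^4$.

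For each $i$, the times with $2^i\le\Delta<2^{i+1}$ lie in $O(n^{20})$ intervals of length $2^i$. At most $O(n^4)$ iterations of the above kind start in each interval, and only $O(\log(T+1))$ values of $i$ occur. The remaining iterations start at integers with $\Delta<Cn^5$, of which there are $O(n^{25})$. □

A gap reduction by $\varepsilon$ corresponds to $T=O(\log(1/\varepsilon))$. This gives the bound announced in the introduction.

## 3. Exact Feasibility

Let $\mathrm{HCF}_r$ be the following problem. The input consists of rational bases for the spaces $\mathbb V_{ji}$ of a realization of rank $r$, and rational linear equations defining an affine set $\mathcal A\subseteq\mathbb E$. The question is whether $\mathcal A\cap K\ne\emptyset$. No constraint qualification is assumed.

An instance of PosSLP is a program $a_0=1$, $a_j=a_k\circ a_l$ for $1\le j\le p$, with $k,l<j$ and $\circ\in\{+,-,\times\}$. The question is whether $a_p>0$.

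### 3.1. Upper Bounds

**Proposition 7.** *$\mathrm{HCF}_1$ and $\mathrm{HCF}_2$ are in $\mathrm P$.*

*Proof.* Rank one is trivial. At rank two, $K$ is given by $x_1,x_2\ge0$ and $x_1x_2\ge\|X_{21}\|_2^2$. The right-hand side is a rational positive definite quadratic form on $\mathbb V_{21}$. Its minimum over the points of $\mathcal A$ with prescribed $(x_1,x_2)$ is a quadratic polynomial on the projection of $\mathcal A$, computable by linear algebra. What remains is a quadratic system in two variables, which is decidable in polynomial time [5]. □

For rank three we use two published results.

**(A)** A language decided by a uniform algorithm with polynomially many exact operations $+,-,\times,/$ and comparisons, starting from the input bits and rational constants, belongs to $\mathrm P^{\mathrm{PosSLP}}$ [3].

**(B)** There is a polynomial $P$ with the following property [11]. Let a nonempty compact set be defined by rational equations and weak inequalities of degree at most two, and let $f$ be a rational polynomial of degree at most two. If the total encoding length is $\ell$, then the minimum of $f$ on the set is zero or has absolute value at least $2^{-2^{P(\ell)}}$.

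**Theorem 8.** *$\mathrm{HCF}_3\in\mathrm P^{\mathrm{PosSLP}}$.*

*Proof.* We may assume that $\mathcal A$ is nonempty and does not contain $0$. Let $\mathcal M=\operatorname{span}\mathcal A$, and let $\tau$ be the linear function on $\mathcal M$ that equals $1$ on $\mathcal A$.

If $I\notin\mathcal M$, write each $Y\in\mathcal M+\mathbb RI$ as $X+\lambda(Y)I$ with $X\in\mathcal M$, and set $\tau(Y)=\tau(X)$. If $I\in\mathcal M$, set $\lambda\equiv0$. Put
$$\mathcal P_1=\{Y\in\mathcal M+\mathbb RI:\langle I,Y\rangle=3\},\qquad Z=\mathcal P_1\cap K .$$
If the instance is feasible, then $Z$ contains a point with $\lambda=0$ and $\tau>0$. If it is infeasible, then every point of $Z$ with $\tau>0$ has $\lambda>0$, because $\lambda(Y)\le0$ implies $Y-\lambda(Y)I\in K$.

Substitute $Y=AA^\top$, where $A\in\mathbb T$ and $\|A\|^2=3$. Two applications of (B) give numbers $\varepsilon_0,\varepsilon_1\le1/2$ such that:

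- if the instance is feasible, some $Y^*\in Z$ has $\lambda(Y^*)=0$ and $\tau(Y^*)\ge4\varepsilon_0$;
- if it is infeasible, every $Y\in Z$ with $\tau(Y)\ge\varepsilon_0$ has $\lambda(Y)>\varepsilon_1$.

Both numbers are obtained from $1/2$ by polynomially many squarings. In the second application of (B), $\varepsilon_0$ is encoded by the equations of those squarings.

*Stage 1.* Minimize $\lambda$ over $Z$, taking $\mathcal P=\mathcal P_1$ and a rational $\widehat S$ that represents $\lambda$. Since $I\in\mathcal P_1\cap\mathcal L^\perp$, we have $\delta(I,\mu_0)\le\|\widehat S\|/\mu_0$. Choose $\mu_0$ of polynomial bit length so that this is at most $1-\beta$. Choose $T$, also of polynomial bit length, with $4\mu_0\beta^T\le\varepsilon_1$.

For an integer $1\le t\le T$, let $G_t$ and $Y_t$ be the frame and primal point returned by the algorithm with horizon $t$. Put $G_0=Y_0=I$. By Theorem 6, any one of these pairs can be computed in polynomially many operations.

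- If $\lambda(Y_T)>\varepsilon_1$, then $\min_Z\lambda>0$, and we answer "infeasible".
- If $0\le\lambda(Y_T)\le\varepsilon_1$, put $Y=Y_T$ and $g=G_T$.
- If $\lambda(Y_T)<0$, use bisection to find $t$ with $\lambda(Y_t)\ge0>\lambda(Y_{t+1})$. Let $Y$ be the point of the segment $[Y_t,Y_{t+1}]$ with $\lambda(Y)=0$, and put $g=G_t$.

In the last two cases, $0\le\lambda(Y)\le\varepsilon_1$. Lemma 2 gives $G_t^{-1}G_{t+1}=I+O(1-\beta)$, so in both cases
$$\|[g]^{-1}Y-I\|=O(1-\beta), \tag{3.1}$$
with a constant independent of $\beta$. Moreover, $g$ is bounded by Lemmas 2 and 3.

*Stage 2.* Maximize $\tau$ over $\mathcal P_2\cap K$, where
$$\mathcal P_2=\{Y'\in\mathcal P_1:\lambda(Y')=\lambda(Y)\}.$$
Let $\mathcal L_2$ be the direction space of $\mathcal P_2$, and let $\widehat S_2$ represent $-\tau$. The dual affine set of Stage 1 is contained in $\mathcal L_2^\perp$. Hence $[g]^H\mathcal L_2^\perp$ contains a point within $1-\beta$ of $I$.

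Together with (3.1), this shows that the proximity of $g$ for the new problem at a parameter $\mu_1$ is
$$O(1-\beta)+O(\|\widehat S_2\|/\mu_1).$$
By the choice of $\beta$, this is at most $\delta_0$ for some $\mu_1$ of polynomial bit length. Theorem 6 now produces, in polynomially many operations, a point $Y'\in\mathcal P_2\cap K$ that maximizes $\tau$ to within $\varepsilon_0$.

If the instance is feasible, then $(1-\lambda(Y))Y^*+\lambda(Y)I$ lies in $\mathcal P_2\cap K$ and has $\tau\ge2\varepsilon_0$. Thus $\tau(Y')\ge\varepsilon_0$. If the instance is infeasible, then $\lambda(Y')\le\varepsilon_1$ forces $\tau(Y')<\varepsilon_0$. One comparison decides the instance, and (A) completes the proof. □

### 3.2. Hardness at Rank Three

For positive integers $a,b$, consider the realization with $(n_1,n_2,n_3)=(ab,a,1)$ and
$$\mathbb V_{21}=\{I_a\otimes u^\top:u\in\mathbb R^b\},\qquad\mathbb V_{31}=\mathbb R^{1\times ab},\qquad\mathbb V_{32}=\mathbb R^{1\times a}.$$
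Write $X_{32}=w^\top$, and regard $X_{31}$ as the concatenated rows of a matrix $V\in\mathbb R^{a\times b}$. This is the cone displayed in the introduction.

When $x_1=1$, a Schur complement shows that $X\in K$ exactly when
$$x_2\ge|u|^2,\qquad x_3\ge\|V\|_F^2,\qquad(x_2-|u|^2)(x_3-\|V\|_F^2)\ge|w-Vu|^2 .$$
Such $x_2,x_3$ exist with a prescribed sum $\sigma$ if and only if
$$|u|^2+\|V\|_F^2+2|w-Vu|\le\sigma. \tag{3.2}$$

The last term on the left can serve as an exact penalty for all the equations of a circuit at once. The difficulty lies in the first two terms. Their value at the solution must be known to doubly exponential accuracy, although the input has only polynomial length. The next lemma achieves this by placing the solution almost exactly on a rational ellipsoid.

**Lemma 9.** *Given a program $a_0,\dots,a_p$ with $p\ge1$, one can construct the following in polynomial time:*

- *variables $z=(z_0,z')\in\mathbb R^m$, with a distinguished coordinate $z_{\rm out}$ of $z'$;*
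- *a map $F(z)=z'-B(z)z$, where $B$ is linear and each component of $B(z)z$ is a sum of at most two signed products of variables;*
- *a rational quadratic form $\Phi$ and a rational number $\alpha\in(0,1)$ with*
$$\alpha^2\big(|z|^2+\|B(z)\|_F^2\big)\le\Phi(z)\le\tfrac32|z|^2. \tag{3.3}$$

*For each $\xi\in(0,1/2]$, the system $F(z)=0$, $z_0=\xi$ has a solution $z^*$ satisfying*
$$|z^*|_\infty\le2\xi,\qquad z^*_{\rm out}=\xi^{2^p}a_p,\qquad 0\le\Phi(z^*)-\xi^2\le m(2\xi)^{3\cdot2^p}. \tag{3.4}$$

*Proof.* We build levels $\mathcal Y_0,\dots,\mathcal Y_p$ of variables. The level $\mathcal Y_0$ contains only $y_{0,0}=z_0$. The level $\mathcal Y_{j+1}$ contains the following variables, each with its defining equation:

- $y_{j+1,k}=y_{j,0}\,y_{j,k}$ for $0\le k\le j$;
- $y_{j+1,j+1}=y_{j,k}\,y_{j,l}$ if $a_{j+1}=a_ka_l$, and $y_{j+1,j+1}=y_{j,0}y_{j,k}\pm y_{j,0}y_{j,l}$ if $a_{j+1}=a_k\pm a_l$;
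- $\operatorname{sq}(y)=y^2$ for each $y\in\mathcal Y_j$.

For $0\le j<p$, add a set $\mathcal X_j$ of variables $x(y,y')=yy'$, where $y\in\mathcal Y_j$ and $y'\in\mathcal Y_{j+1}$. The total number $m$ of variables is polynomial in $p$.

These equations define $F$. A product $\pm z_kz_l$ contributes $\pm z_k$ to column $l$ of the corresponding row of $B(z)$, so $\|B(z)\|_F^2\le4m|z|^2$. Put $z_{\rm out}=y_{p,p}$.

By induction, the solution with $z_0=\xi$ has $y^*_{j,k}=\xi^{2^j}a_k$. It also satisfies $|y^*|\le\frac12(2\xi)^{2^j}$ on $\mathcal Y_j$ and $|x^*|\le(2\xi)^{3\cdot2^j}$ on $\mathcal X_j$. This proves the first two claims in (3.4).

Next we assign a quadratic form $\psi_v$ to each variable $v$.

- If $v\in\mathcal Y_{j+1}$ is defined by $v=\sum\pm y_1y_2$, put $\psi_v=\sum\pm y_1\,x(y_2,v)$.
- If $v=x(y,y')\in\mathcal X_j$ with $j\le p-2$, put $\psi_v=\operatorname{sq}(y)\operatorname{sq}(y')$.
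- If $v=z_0$ or $v\in\mathcal X_{p-1}$, put $\psi_v=0$.

In the first two cases, $v^2=\psi_v$ at $z^*$.

Let $\theta=1/(4m)$. Give each variable the weight $\omega_v=\theta^{4j}$ if $v\in\mathcal Y_j$, and $\omega_v=\theta^{4j+7}$ if $v\in\mathcal X_j$. Define
$$\Phi(z)=\sum_v\omega_v^2\,(v^2-\psi_v).$$
Then $\Phi(z^*)=\xi^2+\sum_{v\in\mathcal X_{p-1}}\omega_v^2(v^*)^2$, which proves the last claim in (3.4).

In the variables $\zeta_v=\omega_vv$, the form $\Phi$ equals $|\zeta|^2$ plus at most $2m$ cross terms. Their coefficients have absolute value
$$\theta^{8(j+1)-4j-(4j+7)}=\theta\qquad\text{or}\qquad\theta^{2(4j+7)-4(j+1)-4(j+2)}=\theta^2 .$$
Therefore $\frac12|\zeta|^2\le\Phi\le\frac32|\zeta|^2$. All weights lie in $[\theta^{4p+3},1]$, and $\theta^2(1+4m)\le\frac12$. Hence (3.3) holds with $\alpha=\theta^{4p+4}$. □

**Theorem 10.** *For every $r\ge3$, PosSLP has a polynomial-time many-one reduction to $\mathrm{HCF}_r$.*

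*Proof.* It suffices to treat $r=3$, since multiplying the cone by a ray raises its rank by one. Replacing the output $a_p$ by $2a_p-1$, we may assume $a_p\ne0$.

Apply Lemma 9 with $\xi=\alpha^2/(16m)$. On the hyperplane $z_0=\xi$, define
$$f(z)=\Phi(z)+2\alpha^2|F(z)|-\xi^2-\tfrac12\alpha^2z_{\rm out}.$$

We first show that $z^*$ minimizes $f$. Let $\mathcal J$ be the Jacobian of $F$ with respect to $z'$ at $z^*$. By (3.3), (3.4) and the form of $F$,
$$\|\mathcal J-I\|_2\le8\sqrt m\,\xi\le\tfrac12,\qquad|\nabla\Phi(z^*)|\le6\sqrt m\,\xi\le\tfrac12\alpha^2 .$$
Let $e_{\rm out}$ be the unit vector of the coordinate $z_{\rm out}$. The solution $q$ of
$$2\alpha^2\mathcal J^\top q=\tfrac12\alpha^2e_{\rm out}-\nabla_{z'}\Phi(z^*)$$
then satisfies $|q|\le1$.

Let $f_q$ be obtained from $f$ by replacing $|F(z)|$ with $q^\top F(z)$. Its quadratic part is $\Phi(z)-2\alpha^2q^\top B(z)z$, which is nonnegative by (3.3). Thus $f_q$ is convex. It is stationary at $z^*$ by the choice of $q$, and so
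$$f(z)\ge f_q(z)\ge f_q(z^*)=f(z^*).$$

By (3.4), the minimum $f(z^*)$ differs from $-\frac12\alpha^2\xi^{2^p}a_p$ by at most
$$m(2\xi)^{3\cdot2^p}\le8m\xi^2\,\xi^{2^p}<\tfrac12\alpha^2\xi^{2^p}.$$
Since $a_p$ is a nonzero integer, $\min f\le0$ if and only if $a_p>0$.

It remains to express $f\le0$ in the form (3.2). By (3.3), the rational form $\Phi(z)-\alpha^2|z|^2-\alpha^2\|B(z)\|_F^2$ is positive semidefinite. It can be written in polynomial time as $|Qz|^2$ with $Q$ rational. To do so, diagonalize it over $\mathbb Q$, write each positive coefficient $k/l$ as $kl/l^2$, and expand $kl$ in binary. Every power of two is a sum of at most two squares.

Let $\mathcal A$ be the set of $X\in\mathbb E$ for which there is $z$ with $z_0=\xi$ and
$$x_1=1,\quad u=(\alpha z,\,Qz),\quad V=(\alpha B(z),\,0),\quad w=\alpha^2z',\quad x_2+x_3=\xi^2+\tfrac12\alpha^2z_{\rm out}.$$
This is a rational affine set, and its equations can be computed in polynomial time. On it,
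$$|u|^2+\|V\|_F^2=\Phi(z),\qquad w-Vu=\alpha^2F(z).$$
By (3.2), $\mathcal A$ meets $K$ exactly when $\min f\le0$. □

Proposition 7 and Theorems 8 and 10 combine as follows.

**Corollary 11.** *With rational constraints and a rational realization of the cone, exact feasibility is in $\mathrm P$ at ranks one and two. At rank three it is complete for $\mathrm P^{\mathrm{PosSLP}}$ under polynomial-time Turing reductions. In particular, $\mathrm{HCF}_3\in\mathrm P$ if and only if $\mathrm{PosSLP}\in\mathrm P$.*

## 4. Conclusion

For homogeneous cones of rank three and arbitrary dimension $n$, we have proved two results.

1. From a well-centered point, extrapolating Cholesky factors reduces the duality gap by a factor $\varepsilon$ in $n^{O(1)}\log\log(1/\varepsilon)$ iterations. The bound is uniform over all data and needs no assumption on the optimal solutions.
2. Exact feasibility with rational input is polynomial-time Turing equivalent to PosSLP.

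The first result counts exact arithmetic operations. In its application to the second, the numbers may have exponentially many bits, which is why the PosSLP oracle appears. Theorem 10 shows that no algorithm can dispense with the oracle unless PosSLP is in P. We have made no attempt to reduce the exponent in Theorem 6.

We have not obtained the upper bounds beyond rank three. Lemma 4 works because one persistent primal pivot and one persistent dual pivot together control every off-diagonal block. At rank four, the block joining the two remaining indices escapes this control. Whether $\mathrm{HCF}_r$ belongs to $\mathrm P^{\mathrm{PosSLP}}$ for every fixed $r$ is left open.
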